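# A DIMENSION-FREE MOMENT PROBLEM FOR STRONGLY LOG-CONCAVE PRIORS AND GAMMA-MINIMAX ESTIMATION OF A NORMAL MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean vector of a $p$-variate normal distribution is estimated under arbitrary squared error loss. The set Γ consists of the priors which are strongly log-concave with a given parameter and have given moments up to order $k$. Any two such priors are shown to be at squared Wasserstein distance $O(p/k)$. The Bayes estimator of each of them is Γ-minimax, in risk and in regret, up to an error per coordinate which decreases geometrically in $k$, uniformly in $p$. At the price of $\log(p+k)+O(1)$ further moments, all log-concave priors with these moments may be added to Γ. Hence $O(\log p)$ moments determine the distribution of the data up to a vanishing error in total variation. Neither the geometric order nor the order $\log p$ can be improved. Approximately known cumulants and priors with bounded posterior covariances are also treated.

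## § 1. Introduction

A statistician who estimates the mean vector of a $p$-variate normal distribution can seldom specify a prior, but may know some of its moments. Chen [8] determined the Γ-minimax estimator under restrictions on the first two moments. This estimator is linear, and under a non-normal prior it can be far from the Bayes estimator. Here it is asked how many moments are needed before the choice of a prior in Γ ceases to matter. Without an assumption on the shape of the prior, this number grows at least linearly in $p$ (Example 2). It will be shown that for strongly log-concave priors, with errors measured per coordinate, it does not depend on $p$.

Normal mixtures with matching moments have often been compared, for instance in [13] for $p=1$, in [4] for priors whose total Euclidean size is at most of the order of the noise level, and in [7] for fixed priors and noise tending to infinity. These results do not cover a fixed signal-to-noise ratio per coordinate with arbitrary $p$. Polynomial estimators, whose Bayes risks depend on finitely many moments, are studied for $p=1$ in [2].

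The closest result is the recent dimension-free polynomial approximation theorem for strongly log-concave measures, announced by Bizeul and Klartag (see [14] and [15], Theorem 40). It implies that one polynomial estimator is nearly Bayes for all such priors with the same moments. However, it concerns one measure at a time. It compares neither two priors, whose marginal distributions can be almost singular, nor their Bayes estimators. Moreover, polynomial estimators do not in general attain a geometric rate (Example 3).

In the third section a differential inequality for the regret is derived. The method combines the monotonicity of Rayleigh quotients along the heat flow, due to Klartag and Putterman [10], with an expansion for large noise, as in the work just mentioned. A lower order term is absorbed in the manner of Agmon and Nirenberg [1]. The new point is to apply this to the difference of two Bayes estimators. This difference solves a linear equation with a bounded zeroth order coefficient, however large the likelihood ratio may be.

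The fourth section contains the main theorem, which requires all priors to be log-concave and at least one to be strongly log-concave. In the fifth section lower bounds are proved. The sixth section treats strongly log-concave priors whose cumulants agree only approximately. An extension beyond log-concavity and some examples conclude the paper. The corresponding problem for two arbitrary log-concave priors is not solved here.

## § 2. Notation and Preliminary Results

Let $X\sim N(\theta,\Sigma)$ and let the loss be $(\theta-a)^TR(\theta-a)$, where Σ and $R$ are known positive definite matrices. Let λ be the largest eigenvalue of $R\Sigma$ and put $|x|_\Sigma^2=x^T\Sigma^{-1}x$. For a prior π let $P_\pi$ be the marginal distribution of $X$ and $\delta_\pi$ the posterior mean. Let $r(\pi,\delta)$ be the Bayes risk of an estimator δ and put $r(\pi)=r(\pi,\delta_\pi)$. The regret of δ is

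$$\Delta(\pi,\delta)=r(\pi,\delta)-r(\pi)=\int(\delta-\delta_\pi)^TR(\delta-\delta_\pi)\,dP_\pi\le\lambda\int|\delta-\delta_\pi|_\Sigma^2\,dP_\pi. \tag{1}$$

The quadratic Wasserstein distances for $|\cdot|_\Sigma$ and for the Euclidean norm are denoted by $W$ and $W_2$, and the Kullback–Leibler divergence by $K$. The letters $C,c$ denote positive universal constants, and $C_k$ depends only on $k$. Their values may change from line to line.

For $0<\tau\le\infty$ let $\Pi_\tau$ be the set of priors with a density

$$\exp\{-\varphi(\theta)-|\theta|_\Sigma^2/(2\tau)\},\qquad \varphi:\mathbf R^p\to(-\infty,\infty]\ \text{convex}.$$

Thus $\Pi_\infty$ consists of all priors with a log-concave density. From now on τ is finite, and the priors in $\Pi_\tau$ are called strongly log-concave. For a fixed $\pi_0\in\Pi_\tau$ put

$$\Gamma_k=\Big\{\pi\in\Pi_\infty\ \Big|\ \int\theta^\alpha\,d\pi=\int\theta^\alpha\,d\pi_0\ \text{ for all multi-indices with }|\alpha|\le k\Big\},\qquad \Gamma_k^\tau=\Gamma_k\cap\Pi_\tau .$$

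The following facts are standard (see [3] and [11]). Let $g=e^{-V}$ be a density such that $V-\alpha|x|^2/2$ is convex for a number $\alpha>0$. Then $g$ satisfies the Poincaré inequality $\operatorname{Var}_gh\le\alpha^{-1}\int|\nabla h|^2g$, and for smooth positive densities $f$

$$W_2^2(f,g)\le\frac2\alpha K(f\,\|\,g)\le\frac1{\alpha^2}\int\Big|\nabla\log\frac fg\Big|^2f. \tag{2}$$

In the proofs the noise level is varied. For $\theta\sim\pi$ and an independent $Z\sim N(0,I)$ let $f_s=e^{-V_s}$ be the density of $\theta+\sqrt sZ$. The posterior mean and covariance matrix, given $\theta+\sqrt sZ=x$, satisfy

$$E_s(\theta\,|\,x)=x-s\nabla V_s(x),\qquad \nabla^2V_s(x)=s^{-1}I-s^{-2}\operatorname{Cov}_s(\theta\,|\,x). \tag{3}$$

The problem is in *standard form* if $\tau\Sigma=I$. This is achieved by a linear change of coordinates, which does not alter λ. The observed noise level is then $s=1/\tau$, and $W^2=\tau W_2^2$. The Poincaré inequality for the posterior and (3) give

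$$0\le\nabla^2V_s\le\frac1sI\quad(\pi\in\Pi_\infty),\qquad \frac1{1+s}I\le\nabla^2V_s\le\frac1sI\quad(\pi\in\Pi_\tau). \tag{4}$$

**Lemma 1.** *If $\int e^{|\theta|/b}d\pi\le2$ and $x=\sqrt s\,z$, then*

$$E_s(|\theta|^j\,|\,x)^{1/j}\le b\,(1+j+|z|^2+2b^2/s),\qquad j=1,2,\dots$$

*Proof.* The posterior has a π-density proportional to $\exp(-|z-\theta/\sqrt s|^2/2)\le1$. Since $\int|\theta|^2d\pi\le2b^2$, Jensen's inequality shows that the normalizing constant is at least $\exp(-|z|^2-2b^2/s)$. Hence $E_s(e^{|\theta|/b}|x)\le e^\ell$ with $\ell=1+|z|^2+2b^2/s$. Thus $|\theta|/b$ is stochastically smaller than $\ell$ plus a standard exponential variable, whose $L^j$-norm is at most $j$. ∎

All priors below have an exponential moment. The derivatives of $V_s(x)$ in $x$ and $s$ are polynomials in $x$, $1/s$ and posterior moments. By Lemma 1 they grow at most polynomially in $x$, locally uniformly in $s$, and so does $V_s$. Since $f_s$ decreases exponentially, all subsequent differentiations under the integral and partial integrations are justified.

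For a second prior $\tilde\pi$, with corresponding $\tilde f_s=e^{-\tilde V_s}$, put

$$u=\tilde V_s-V_s,\qquad U=\nabla u,\qquad J(s)=\int|U|^2f_s .$$

By (3), $sU$ is the difference of the two Bayes estimators. If $\pi\ne\tilde\pi$, then $J(s)>0$ for all $s$, because $f_s$ determines π.

**Lemma 2.** *If the moments of π and $\tilde\pi$ agree up to order $k\ge1$, then $J(s)=O(s^{-k-2})$ as $s\to\infty$. The constant may depend on the priors.*

*Proof.* With $\rho=s^{-1/2}$ and $x=\sqrt s\,z$ the posterior mean is

$$a(\rho,z)=\frac{\int\theta\,e_\rho\,d\pi}{\int e_\rho\,d\pi},\qquad e_\rho=\exp(\rho z^T\theta-\rho^2|\theta|^2/2)\le e^{|z|^2/2}.$$

It is smooth in $\rho\in[0,1]$. The $j$-th derivative of $e_\rho$ at $\rho=0$ is a polynomial of degree at most $j$ in θ. Hence $a$ and $\tilde a$ have the same derivatives at $\rho=0$ up to order $k-1$. Their $k$-th derivatives are polynomials in $\rho$, $z$ and posterior moments. By Lemma 1 and Taylor's formula, $|a-\tilde a|$ is at most $\rho^k$ times a fixed polynomial in $|z|$. Under $f_s$ the vector $z=\rho\theta+Z$ has moments bounded uniformly in $s\ge1$. Therefore $s^2J(s)=E|a-\tilde a|^2=O(s^{-k})$. ∎

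## § 3. A Differential Inequality for the Regret

Let $\pi\ne\tilde\pi$. Inner products and norms are taken in $L^2(f_s)$, and primes denote derivatives in $s$. Put

$$A=\nabla^2\tilde V_s,\qquad D(s)=\sum_{i=1}^p\|\nabla U_i\|^2,\qquad Q=D/J,\qquad F=(1+s)Q .$$

**Lemma 3.** *The identities*

$$K(f_s\,\|\,\tilde f_s)=\frac12\int_s^\infty J(t)\,dt,\qquad J'=-D-2\langle AU,U\rangle \tag{5}$$

*hold. If $\nabla^2V_s\ge\alpha I$ for a real number α, then for every real $a$*

$$Q'\le-\alpha Q+\|(A-aI)U\|^2/J. \tag{6}$$

*If the moments of π and $\tilde\pi$ agree up to order $k\ge1$, then*

$$\limsup_{s\to\infty}\,sQ(s)\ge k. \tag{7}$$

*Proof.* Write $V=V_s$, let $\triangle$ be the Laplacian, and put

$$\mathcal D=\partial_s-\tfrac12\triangle+\nabla V\cdot\nabla,\qquad L=-\triangle+\nabla V\cdot\nabla .$$

These operators act on vectors componentwise. The heat equation for $f_s$ and partial integration give

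$$\frac d{ds}\int hf_s=\int(\mathcal Dh)f_s. \tag{8}$$

Moreover $\mathcal D(h^2)=2h\mathcal Dh-|\nabla h|^2$ and $\mathcal D\nabla h=\nabla\mathcal Dh-\nabla^2V\,\nabla h$. Both $V$ and $\tilde V$ solve $\partial_sV=\frac12\triangle V-\frac12|\nabla V|^2$. Therefore

$$\mathcal Du=-\tfrac12|U|^2,\qquad \mathcal DU=-(\nabla^2u+\nabla^2V)U=-AU. \tag{9}$$

Now (8) with $h=|U|^2$ gives the second identity in (5). The first one, which is well known (cf. [12]), follows with $h=u$, because $K(f_s\|\tilde f_s)\le W_2^2(\pi,\tilde\pi)/(2s)\to0$ by convexity of $K$.

The same rules yield

$$D'=-\sum_i\Big(2\langle\nabla U_i,\nabla(AU)_i\rangle+2\langle\nabla^2V\,\nabla U_i,\nabla U_i\rangle+\|\nabla^2U_i\|^2\Big).$$

Insert $\langle\nabla g,\nabla h\rangle=\langle Lg,h\rangle$ and Bochner's formula $\|Lh\|^2=\|\nabla^2h\|^2+\langle\nabla^2V\,\nabla h,\nabla h\rangle$. This gives

$$D'\le-2\langle LU,AU\rangle-\|LU\|^2-\alpha D .$$

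The vector field $G=LU-QU$ is orthogonal to $U$, and $\|G\|^2=\|LU\|^2-Q^2J$. Hence

$$JQ'=D'-QJ'\le-\|G\|^2-2\langle G,(A-aI)U\rangle-\alpha D\le\|(A-aI)U\|^2-\alpha D,$$

which is (6).

Finally $A\le s^{-1}I$ by (3), so that

$$-J'/J\le Q+2/s. \tag{10}$$

If (7) failed, then $J(s)$ would be bounded below by a positive multiple of $s^{-k-2+\eta}$ for some $\eta>0$ and all large $s$. This contradicts Lemma 2. ∎

Note that the constant of Lemma 2, which depends on $p$, does not appear in (7). In the rest of this section the problem is in standard form.

If $\pi,\tilde\pi\in\Pi_\tau$, take $\alpha=1/(1+s)$ in (6) and let $a$ be the midpoint of $[1/(1+s),1/s]$. Then (4) gives $F'\le1/(4s^2(1+s))$. In particular

$$F(s)+\frac1{4s}\ \text{ is non-increasing if }\pi,\tilde\pi\in\Pi_\tau. \tag{11}$$

**Lemma 4.** *If $\pi,\tilde\pi\in\Pi_\infty$ and $0<s\le S$, then*

$$W_2(f_s,\tilde f_s)\le W_2(f_S,\tilde f_S)+\frac12\int_s^S\sqrt{J(t)}\,dt .$$

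*If the two priors have the same mean, then $W_2(f_S,\tilde f_S)\to0$ as $S\to\infty$.*

*Proof.* The heat equation is the continuity equation of the vector field $\frac12\nabla V_t$, which is Lipschitz by (4). Couple $Y_S\sim f_S$ and $\tilde Y_S\sim\tilde f_S$ optimally, and solve $\dot Y=\frac12\nabla V_t(Y)$ and $\dot{\tilde Y}=\frac12\nabla\tilde V_t(\tilde Y)$ backwards in $t$. Then $Y_t\sim f_t$ and $\tilde Y_t\sim\tilde f_t$. Since $\tilde V_t$ is convex,

$$\frac d{dt}|Y-\tilde Y|^2=(Y-\tilde Y)^T\big(\nabla\tilde V_t(Y)-\nabla\tilde V_t(\tilde Y)-U(Y)\big)\ge-|Y-\tilde Y|\,|U(Y)| .$$

Integration and Minkowski's inequality prove the first assertion. For the second one, compare each prior with the point mass at the common mean $m$. By (2) and Lemma 2 with $k=1$, both marginals are at squared distance $O(1/S)$ from $N(m,SI)$. ∎

For real $\kappa\ge1$ put

$$\omega(s)=\frac{\kappa s}{1+s},\qquad B(s)=p\,\kappa\,\omega(s)^{1/4}(1+s)^{-\kappa-2}.$$

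**Lemma 5.** *Let $\pi\in\Pi_\tau$, $\tilde\pi\in\Pi_\infty$ and $s\ge1/\kappa$. Suppose that $F(t)\ge\kappa+2-1/(4t)$ on $[1/\kappa,s]$, or that $\tilde\pi\in\Pi_\tau$ and $F(t)\ge\kappa-1/(4t)$ on $[1/\kappa,s]$. Then $J(s)\le CB(s)$. Furthermore, for all $s\ge1/\kappa$,*

$$\int_s^\infty B\le\frac{Cp\,\omega(s)^{1/4}}{(1+s)^{\kappa+1}},\qquad\Big(\int_s^\infty\sqrt B\Big)^2\le\frac{Cp\,\omega(s)^{1/4}}{\kappa\,(1+s)^{\kappa}}. \tag{12}$$

*Proof.* By (4) the Jacobian of $U$ at noise level $t$ has operator norm at most $1/t$. Hence $D(t)\le p/t^2$. At $t=1/\kappa$ one has $F\ge3\kappa/4$, and thus $J=(1+t)D/F\le3p\kappa$. Under either hypothesis, (4) and (5) give

$$-\frac{J'(t)}{J(t)}\ge\frac{\kappa+2}{1+t}-\frac1{4t(1+t)} .$$

Consequently

$$J(s)\le3p\kappa\Big(\frac{1+1/\kappa}{1+s}\Big)^{\kappa+2}\Big(\frac{(1+\kappa)s}{1+s}\Big)^{1/4}\le CB(s).$$

To prove (12), substitute $x=\kappa\log\frac{1+t}{1+s}$. Then $dt=(1+t)\,dx/\kappa$ and $\omega(t)\le\omega(s)+x$. The remaining integrals are at most $\int_0^\infty(\omega(s)+x)^{1/4}e^{-x}dx$ and $\int_0^\infty(\omega(s)+x)^{1/8}e^{-x/2}dx$. Since $\omega(s)\ge1/2$, they are bounded by $C\omega(s)^{1/4}$ and $C\omega(s)^{1/8}$. ∎

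## § 4. The Main Result

Put

$$\varepsilon(\kappa)=\Big(\frac{\kappa}{1+\tau}\Big)^{5/4}\Big(\frac{\tau}{1+\tau}\Big)^{\kappa+1}.$$

This quantity does not depend on $p$. For $0<\eta\le1/2$ it is at most η as soon as $\kappa\ge C(1+\tau)\log(1/\eta)$.

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Let $\pi_0\in\Pi_\tau$ and let either*

(A) $\Gamma=\Gamma_k^\tau$ *and* $\kappa=k$, *or*

(B) $\Gamma=\Gamma_k$ *and* $\kappa=k-\log(p+k)-c_0$.

*If $\kappa\ge1$, then all $\pi_1,\pi_2\in\Gamma$ satisfy*

$$W^2(\pi_1,\pi_2)\le Cp\,\tau/\kappa. \tag{13}$$

*If $\kappa\ge\max(1,\tau)$, then also*

$$\Delta(\pi_1,\delta_{\pi_2})\le C\lambda\,p\,\varepsilon(\kappa),\qquad K(P_{\pi_0}\|P_{\pi_1})\le Cp\,\varepsilon(\kappa). \tag{14}$$

*Proof.* Pass to the standard form and translate so that $\pi_0$ has mean zero. The third section is applied to $\pi=\pi_0$ and an arbitrary $\tilde\pi\in\Gamma$ different from $\pi_0$. First the hypothesis of Lemma 5 is verified for all $s\ge1/\kappa$.

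(i) In case (A), (7) and (11) give $F(s)\ge k-1/(4s)$ for all $s>0$.

(ii) In case (B) take $\alpha=1/(1+s)$ in (6). The choice $a=1/(2s)$ gives

$$F'\le\frac1{4s}+\frac1{4s^2}. \tag{15}$$

This bound is not integrable at infinity, so a second one is needed for large $s$.

The constant $c_0$ will be at least 3, so that $k\ge2$. Hence $\int|\theta|^2d\tilde\pi=\int|\theta|^2d\pi_0\le p$. By Borell's lemma [6], every log-concave distribution satisfies the hypothesis of Lemma 1 with $b=C(E|\theta|^2)^{1/2}$. Thus $\tilde\pi$ satisfies it with $b=C\sqrt p$.

Let $\nu(x)$ be the operator norm of the posterior covariance matrix of $\tilde\pi$, and let $s\ge p$. Then $\nu\le s$ by (3) and (4), while $\sqrt\nu\le C\sqrt p\,(1+|x|^2/s)$ by Lemma 1. Therefore $\nu^2\le Cs^{3/2}\sqrt p\,(1+|x|^2/s)$. The choice $a=1/s$ in (6) now gives

$$F'\le\frac{1+s}{s^4}\,\frac{\|\nu U\|^2}J\le\frac{C\sqrt p}{s^{3/2}J}\int\Big(1+\frac{|x|^2}s\Big)|U|^2f_s. \tag{16}$$

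Let $x_0$ minimize $V_s$ and put $w=(x-x_0)/\sqrt{1+s}$. By (4), $|w|^2\le(x-x_0)^T\nabla V_s$. Partial integration shows that

$$\|wh\|^2\le p\|h\|^2+2\sqrt{1+s}\,\|wh\|\,\|\nabla h\|,$$

and hence $\|wh\|^2\le2p\|h\|^2+4(1+s)\|\nabla h\|^2$. Since $f_s$ has mean zero, the case $h=1$ yields $|x_0|^2\le2p(1+s)$. Thus $|x|^2/s\le C(|w|^2+p)$. Taking $h=U_i$ and summing over $i$ shows that the integral in (16) is at most $C(p+F)J$. Consequently there is a universal $C_1\ge1$ such that

$$F'\le C_1\sqrt p\;s^{-3/2}(p+F),\qquad s\ge p .$$

Together with (7) this implies $p+F(s)\ge(p+k)\exp(-2C_1\sqrt{p/s})$. Hence $F(s)\ge k-1$ for all $s\ge S=4C_1^2p(p+k)^2$. For $1/k\le s\le S$, integration of (15) gives

$$F(s)\ge k-1-\frac14\log(kS)-\frac1{4s}.$$

Since $kS\le4C_1^2(p+k)^4$, the choice $c_0=3+\frac12\log(2C_1)$ ensures that $F(s)\ge\kappa+2-1/(4s)$ for all $s\ge1/k$.

(iii) In both cases Lemma 5 now shows that $J(s)\le CB(s)$ for all $s\ge1/\kappa$. Lemma 4 and (12) yield

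$$W_2^2(f_s,\tilde f_s)\le\frac{Cp\,\omega(s)^{1/4}}{\kappa\,(1+s)^\kappa}. \tag{17}$$

Take $s=1/\kappa$ and note that every prior is within distance $\sqrt{ps}$ of its marginal. It follows that $W_2^2(\pi_0,\tilde\pi)\le Cp/\kappa$. The triangle inequality proves (13).

Now let $s=1/\tau\ge1/\kappa$. Then $sB(s)=p\,\varepsilon(\kappa)$ and $\omega(s)\ge1/2$. The bound on $K$ in (14) follows from (5) and (12). Since $|x|_\Sigma^2=|x|^2/s$, the bound on $J$ and (17) give

$$\int|\delta_{\tilde\pi}-\delta_{\pi_0}|_\Sigma^2\,dP_{\pi_0}+W^2(P_{\tilde\pi},P_{\pi_0})\le Cp\,\varepsilon(\kappa),\qquad\tilde\pi\in\Gamma. \tag{18}$$

By (3) and (4) the Jacobians of $\delta_{\pi_1}$ and $\delta_{\pi_2}$ lie between $0$ and $I$. Hence $\delta_{\pi_1}-\delta_{\pi_2}$ is 1-Lipschitz. Measured by $|\cdot|_\Sigma$, its norm in $L^2(P_{\pi_1})$ therefore exceeds its norm in $L^2(P_{\pi_0})$ by at most $W(P_{\pi_1},P_{\pi_0})$. Thus (1) and (18) prove the bound on the regret. ∎

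By (14) every Bayes estimator $\delta_\pi$, $\pi\in\Gamma$, has small regret on all of Γ. The following corollary shows that every pair $(\pi,\delta_\pi)$ is also an approximate saddle point of the statistical game.

**Corollary 1.** *In the situation of Theorem 1 let $\kappa\ge\max(1,\tau)$ and $\varepsilon(\kappa)\le1$. Then every $\pi\in\Gamma$ satisfies*

$$r(\pi)\le\inf_\delta\sup_{\pi_1\in\Gamma}r(\pi_1,\delta)\le\sup_{\pi_1\in\Gamma}r(\pi_1,\delta_\pi)\le r(\pi)+C\lambda\,p\sqrt{\varepsilon(\kappa)} .$$

*Proof.* Only the last inequality needs a proof. By orthogonality $r(\pi)=\operatorname{tr}(R\Sigma)-b(\pi)^2$, where $b(\pi)\le\sqrt{\lambda p}$ is the norm of $R^{1/2}(x-\delta_\pi(x))$ in $L^2(P_\pi)$. The map $x-\delta_\pi(x)$ is 1-Lipschitz for $|\cdot|_\Sigma$. An optimal coupling of $P_\pi$ and $P_{\pi_0}$ and (18) therefore give $|b(\pi)-b(\pi_0)|^2\le C\lambda p\,\varepsilon(\kappa)$. Hence the values $r(\pi)$, $\pi\in\Gamma$, differ by at most $C\lambda p\sqrt{\varepsilon(\kappa)}$. Now apply (14). ∎

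## § 5. Lower Bounds

The next theorem shows that the Γ-minimax regret does not in general decrease faster than geometrically. The logarithms of its base $\tau/(2+\tau)$ and of the base $\tau/(1+\tau)$ in Theorem 1 differ by a factor less than 2.

**Theorem 2.** *Let $\Sigma=R=I$ and $k\ge\max(1,\tau)$. For every $p$ there is a $\pi_0\in\Pi_\tau$ such that*

$$\inf_\delta\sup_{\pi\in\Gamma_k^\tau}\Delta(\pi,\delta)\ge c\,p\,k^{-9/2}\Big(\frac\tau{2+\tau}\Big)^{k+1}.$$

*Proof.* Let $n_v$ be the density of $N(0,v)$. Let $H_j$ be the monic Hermite polynomials for $n_1$, and put $\psi_j(z)=H_j(z)e^{-z^2/4}/\sqrt{j!}$. Then $|\psi_j|\le1$ by [9]. Two applications of $2\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$ give $|\psi_j''|\le j+1$. Put

$$j=k+1,\qquad v=\frac{\tau j}{2(j+1)},\qquad\beta=\frac1{4(j+1)^2},$$

and consider the univariate densities

$$\pi_\pm(\theta)=\big(1\pm\beta\psi_j(\theta/\sqrt v)\big)n_{2v}(\theta)=n_{2v}(\theta)\pm\beta\,\frac{(-1)^jv^{j/2}}{\sqrt{2\cdot j!}}\,n_v^{(j)}(\theta).$$

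The second form shows that their moments agree up to order $k$. The first form gives

$$-(\log\pi_\pm)''\ge\frac1{2v}-\frac{2\beta(j+1)}v=\frac1\tau .$$

Thus all $2^p$ products of $p$ factors $\pi_+$ or $\pi_-$ lie in one set $\Gamma_k^\tau$.

The univariate marginals are $f_\pm=(1\pm\beta g)n$, where $n=n_{1+2v}$ and

$$g\,n=\frac{(-1)^jv^{j/2}}{\sqrt{2\cdot j!}}\,n_{1+v}^{(j)} .$$

Here $|g|\le1$, since $g$ is a conditional expectation of $\psi_j(\theta/\sqrt v)$. The bound $1/n\ge\sqrt{2\pi(1+v)}$ and Plancherel's formula yield

$$\int g^2n\ge\frac c{j!}\Big(\frac v{1+v}\Big)^j\int\xi^{2j}e^{-\xi^2}d\xi\ge\frac c{\sqrt j}\Big(\frac\tau{2+\tau}\Big)^j. \tag{19}$$

The function $g$ is orthogonal in $L^2(n)$ to all polynomials of degree less than $j$. Its Hermite expansion therefore gives

$$\int g'^2n\ge\frac j{1+2v}\int g^2n\ge\int g^2n .$$

By (3) the two univariate Bayes estimators satisfy $|\delta_+-\delta_-|\ge2\beta|g'|$. Now average the regret of an arbitrary estimator over the $2^p$ priors. For the $i$-th coordinate, pair the priors which differ only in the $i$-th factor. This shows that the average is at least

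$$\frac p4\int(\delta_+-\delta_-)^2\min(f_+,f_-)\ge\frac p2\,\beta^2\int g^2n ,$$

and (19) completes the proof. ∎

**Corollary 2.** *Let τ and $0<\eta<1$ be fixed and let $p\to\infty$.*

(i) *If $k\ge(1+\eta)\log p/\log(1+1/\tau)$, then the total variation diameter of $\{P_\pi\mid\pi\in\Gamma_k^\tau\}$ tends to zero, uniformly in $\pi_0\in\Pi_\tau$. The same holds for $\Gamma_k$ if this lower bound on $k$ is increased by $\log p$.*

(ii) *If $k\le(1-\eta)\log p/\log(1+2/\tau)$, then for suitable $\pi_0\in\Pi_\tau$ both diameters tend to one.*

*Proof.* Both sets decrease in $k$, so it suffices to consider the extreme admissible value of $k$. Part (i) follows from (14) and Pinsker's inequality. For part (ii) one may assume $\Sigma=I$. In the proof of Theorem 2,

$$p\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\ge p\,\beta^2\int g^2n\to\infty$$

by (19). Hence the Hellinger affinity of the $p$-fold products of $f_+$ and of $f_-$ tends to zero. ∎

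## § 6. Approximately Known Moments

In [8] the moments are restricted rather than fixed. Case (A) of Theorem 1 remains valid under such weaker information, provided that discrepancies are measured by cumulants. Let $T_j(\pi)$ be the $j$-th cumulant tensor of $\Sigma^{-1/2}\theta$, let $|\cdot|$ denote the Euclidean norm of a tensor, and put

$$d_k^2(\pi,\tilde\pi)=\sum_{j=1}^k\tau^{1-j}\,|T_j(\pi)-T_j(\tilde\pi)|^2 .$$

**Theorem 3.** *For all $\pi,\tilde\pi\in\Pi_\tau$ and $k\ge2$*

$$W^2(\pi,\tilde\pi)\le Cp\,\tau/k+C_k\,d_k^2(\pi,\tilde\pi).$$

*If in addition $k\ge1+\tau$, then*

$$\Delta(\pi,\delta_{\tilde\pi})\le C\lambda\,p\,\varepsilon(k-1)+C_k\,\lambda\,d_k^2(\pi,\tilde\pi).$$

*Proof.* Assume $\pi\ne\tilde\pi$, pass to the standard form and put $\eta=d_k^2/\tau$. Then η is the sum of the squared distances between the first $k$ cumulant tensors of θ. Introduce the variables $t=1/s$ and $y=x/s$, and put

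$$\Lambda(t,y)=\log\int e^{y^T\theta-t|\theta|^2/2}\,d\pi .$$

Then $u=\Lambda-\tilde\Lambda$. In steps (i) and (ii) the symbol ∇ refers to $y$, so that $\nabla^j\Lambda$ is the $j$-th posterior cumulant tensor.

(i) A known argument with Appell polynomials shows that for $j\ge1$ the contraction with a vector $v$ satisfies

$$|\nabla^{j+1}\Lambda[v]|\le j!\,|v|. \tag{20}$$

Indeed, fix $(t,y)$ and a symmetric tensor $T$ of order $j$. Let $E$ denote the posterior expectation and put

$$h(\theta)=\Big\langle T,\ \nabla_\xi^j\,\frac{e^{\xi^T\theta}}{Ee^{\xi^T\theta}}\Big\rangle\Big|_{\xi=0}.$$

The $i$-th θ-derivative of the quotient has expectation $\xi^{\otimes i}$. Hence $E\nabla_\theta^ih=0$ for $0\le i<j$, and $\nabla_\theta^jh=j!\,T$. The posterior has Poincaré constant at most 1, so $j$ applications of the Poincaré inequality give $Eh^2\le(j!)^2|T|^2$. Since $\langle\nabla^{j+1}\Lambda[v],T\rangle=\operatorname{Cov}(v^T\theta,h)$, inequality (20) follows. It holds for $\tilde\Lambda$ as well.

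(ii) In the new variables $\mathcal D=-t^2\mathcal G$, where $\mathcal G=\partial_t+\frac12\triangle+\nabla\Lambda\cdot\nabla$. By (9), $\mathcal Gu=\frac12|\nabla u|^2$. Differentiate this equation $j$ times, $1\le j\le k$. Then $\mathcal G\nabla^ju$ is a linear combination of at most $C_k$ terms, with coefficients bounded by 1. Each term is a contraction over one index of some $\nabla^iu$, $1\le i\le j$, with a derivative of Λ or $\tilde\Lambda$ of order between 2 and $j+1$. By (20),

$$|\mathcal G\nabla^ju|\le C_k\sum_{i=1}^j|\nabla^iu| .$$

Put $e_j(t)=\int|\nabla^ju|^2f_s\,dx$. Then (8), the rule $\mathcal G(h^2)=2h\mathcal Gh+|\nabla h|^2$ and (20) give

$$\frac{de_j}{dt}\le e_{j+1}+C_k(e_1+\dots+e_j)\quad(j\le k),\qquad e_{k+1}\le4(k!)^2p .$$

As $t\to0$ the random vector $y=t\theta+\sqrt tZ$ tends to zero. Hence $e_1+\dots+e_k\to\eta$, by Lemma 1 and dominated convergence. Gronwall's inequality now yields

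$$e_1(t)+\dots+e_j(t)\le C_k\Big(\eta+\int_0^te_{j+1}\Big),\qquad t\le1 .$$

Applying this for $j=k,k-1,\dots,1$ gives $e_1(t)\le C_k(\eta+pt^k)$. Since $e_1=s^2J$, this means

$$J(S)\le C_k(\eta S^{-2}+pS^{-k-2}),\qquad S\ge1. \tag{21}$$

(iii) Put $\kappa=k-1$. It will be shown that

$$J(s)\le CB(s)+C_k\,\eta\,s^{-2},\qquad s\ge1/\kappa. \tag{22}$$

If $F(s)+1/(4s)\ge\kappa$, this follows from (11) and Lemma 5. Otherwise (11) shows that $F<\kappa$ on $[s,\infty)$. Then (10) and (21) imply

$$J(s)\le(S/s)^{k+1}J(S)\le C_k\,s^{-k-1}(\eta S^{k-1}+p/S),\qquad S\ge1+s .$$

Take $S=M(1+s)$ and note that $(1+s)/s\le k$. If $M$ is sufficiently large, depending only on $k$, then the term containing $p$ is at most $p(1+s)^{-k-1}\le CB(s)$. The other term is at most $C_k\eta s^{-2}$. This proves (22).

At $s=1/\tau$ the regret is at most $\lambda sJ(s)$, so (22) gives the second assertion. Furthermore (2), (4) and (22) show that

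$$W_2^2(f_1,\tilde f_1)\le4J(1)\le Cp/\kappa+C_k\eta .$$

Lemma 4 with $S=1$, together with (12) and (22), gives the same bound at $s=1/\kappa$. The first assertion follows as in the proof of (13). ∎

## § 7. Other Priors and Examples

Lemma 3 does not require log-concavity. Therefore the geometric rate extends to some priors which may be discrete.

**Theorem 4.** *Let π and $\tilde\pi$ have an exponential moment and the same moments up to order $k$. Suppose that for both priors, and for every $s\ge1/2$, the posterior covariance matrix given an observation from $N(\theta,s\Sigma)$ is always at most $\chi\Sigma$. If $\kappa=ke^{-2\chi}-\chi^2/2-4\chi\ge1$, then*

$$\Delta(\pi,\delta_{\tilde\pi})\le2\lambda\,p\,\chi^2\,2^{-\kappa},\qquad K(P_\pi\|P_{\tilde\pi})\le p\,\chi^2\,2^{-\kappa}.$$

*Proof.* Assume $\Sigma=I$ and $\pi\ne\tilde\pi$. By (3) the eigenvalues of both Hessians lie in $[1/s-\chi/s^2,\,1/s]$. In (6) let α be the left endpoint and $a$ the midpoint of this interval. Then

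$$(se^{\chi/s}Q)'\le\frac{\chi^2e^{2\chi}}{4s^3},\qquad s\ge\frac12 .$$

With (7) this gives $sQ\ge ke^{-2\chi}-\chi^2/2$, and (5) yields $-sJ'/J\ge\kappa+2$. Moreover $D(1/2)\le16p\chi^2$ and $Q(1/2)\ge2$. Hence $J(s)\le8p\chi^2(2s)^{-\kappa-2}$ for $s\ge1/2$. Now apply (1) and (5) at $s=1$. ∎

For $\Sigma=I$ the covariance hypothesis holds, for instance, for priors on $\{-1,1\}^p$ all of whose exponential tilts have covariance matrix at most $\chi I$.

**Example 1.** Suppose that the least favourable prior $\pi_0=N(\tilde m,M-\tilde m\tilde m^T)$ of [8] is non-singular and that $M-\tilde m\tilde m^T\le\tau\Sigma$. Then $\pi_0\in\Pi_\tau$. Let $\kappa=k-\log(p+k)-c_0\ge\max(1,\tau)$. By Theorem 1, the linear Γ-minimax estimator of [8] has regret at most $C\lambda p\,\varepsilon(\kappa)$ under every log-concave prior which has the moments of $\pi_0$ up to order $k$.

Conditioning $\pi_0$ on a convex set with non-empty interior gives again an element of $\Pi_\tau$. Theorem 1 therefore applies, with the same constants, to normal priors under positivity, order or other convex restrictions. Their Bayes estimators are in general non-linear.

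**Example 2.** Some assumption beyond the moments is necessary. Let $\Sigma=R=I$, $\pi_0=N(0,\tau I)$ and $k\ge2$. By Tchakaloff's theorem [5] there is a prior π with at most $m=\binom{p+k}k$ atoms which has the moments of $\pi_0$ up to order $k$. The entropy of $P_\pi$ exceeds that of $N(0,I)$ by at most $\log m$. Since $P_{\pi_0}$ is normal with the same second moments,

$$K(P_\pi\|P_{\pi_0})\ge\frac p2\log(1+\tau)-\log m .$$

By (1), (2) and (3),

$$\Delta(\pi,\delta_{\pi_0})\ge\frac{p\log(1+\tau)-2\log m}{1+\tau}.$$

For $k=o(p)$ one has $\log m=o(p)$, so the regret per coordinate does not tend to zero.

**Example 3.** The rate in (14) cannot be obtained from polynomial estimators. Let $p=1$ and $\Sigma=R=1$, and let $\pi_0\in\Pi_\tau$ be non-normal with marginal density $f$. Suppose that the smallest regret of a polynomial of degree $k$ decreases geometrically in $k$.

By Jensen's inequality $f$ is bounded below by a positive multiple of $e^{-x^2}$. Hence the orthonormal Hermite coefficients of $\delta_{\pi_0}$ for this weight decrease geometrically, and $\delta_{\pi_0}$ extends to an entire function. The function $f$ is entire of order at most two and solves $f'=(\delta_{\pi_0}-x)f$, so it has no complex zeros. By Hadamard's factorization theorem $f$ is a normal density. Then $\pi_0$ is normal, which is a contradiction.
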